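\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,stmaryrd}

\newcommand{\svee}{\varovee}
\newcommand{\swedge}{\varowedge}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Identities of the symmetric maximum: a finite basis dichotomy between the splitting rule and the weak rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric maximum is a non associative addition on a symmetric linearly ordered set, and computation rules are used to evaluate its long sums. We ask whether finitely many laws can take the place of associativity. We consider the ordinally invariant rules lying between the splitting rule and the weak rule, which is the interval used by Grabisch for the ordinal M\"obius transform. Applied to sequences of a fixed length, such a rule is an operation. We show that the identities of this operation, taken alone, have a finite basis if and only if it coincides with the operation given by the splitting rule. Otherwise, no bounded number of variables suffices. In particular, the weak rule on three or more arguments has no finite basis on any scale with at least five elements. By contrast, the binary symmetric maximum has a finite basis on every scale, and on an infinite scale exactly four variables are needed.
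\end{abstract}

\section{Introduction}

Let $L$ be a symmetric linearly ordered set, that is, a chain $L^+$ with least element $0$, glued at $0$ to its reversed copy. The \emph{symmetric maximum} $x\svee y$ is $0$ when $y=-x$, and is otherwise the argument of greater absolute value. Grabisch \cite{gra04} introduced it for decision making with gains and losses on an ordinal scale. It plays the part of addition in a structure meant to resemble a commutative ring.

This addition is not associative, since $(2\svee-2)\svee1=1$ while $2\svee(-2\svee1)=0$. A \emph{computation rule} fixes the value of a long sum. The \emph{splitting rule} $\langle\cdot\rangle^+_-$ returns $0$ as soon as the greatest absolute value occurs with both signs. The \emph{weak rule} $\langle\cdot\rangle_=$ instead deletes all entries having that absolute value, and starts again with what remains. Rules are ordered by the entries they delete, and the M\"obius transform of \cite{gra04} is developed for the interval $[\langle\cdot\rangle^+_-,\langle\cdot\rangle_=]$.

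\bigskip

All identities of ordinary addition follow from commutativity and associativity. Section 3 of \cite{gra04} lists some laws which survive for $\svee$, and Section 4 gives properties of the rules. Our aim is to find how far such lists can be completed: \emph{is there a finite set of identities from which all the others follow?} We fix the number $r$ of arguments, so that a rule becomes a single operation $R:L^r\to L$, and we consider identities written with $R$ alone. For the rules of the above interval which depend only on signs and on the order of absolute values, we obtain a complete answer (Theorem \ref{th:main}).
\begin{itemize}
\item If $R$ differs from the splitting rule on even one sequence, then for every $k$ it obeys a law which does not follow from all its laws in $k$ variables. This already happens for the weak rule with three arguments on $\{-2,-1,0,1,2\}$.
\item The splitting rule has a finite basis for every $r$ and every $L$, finite or infinite. The case $r=2$ is the symmetric maximum itself.
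\end{itemize}
Thus the loss of associativity can be repaired by finitely many laws. What cannot be repaired, within this interval, is the survival of a small entry when larger ones cancel. The lower bound comes from graph colouring: cancelling sequences will correspond to covers of a graph by $r$ independent sets.

\bigskip

The search for ring structures on bipolar scales was continued by Grabisch, De Baets and Fodor \cite{gbf04}. Couceiro and Grabisch \cite{cg13} formalized computation rules and studied their poset. To our knowledge, the finite basis question has not been addressed for these operations. The closest work comes from another field. On $\{-1,0,1\}^V$, the operation $\svee$ is the \emph{restricted union} of partial functions with values $\pm1$, and Stokes \cite{sto24} proved that algebras of partial functions under restricted union form a finitely axiomatizable quasivariety. We use the fact, found there, that the \emph{override} operation of \cite{js21} can be expressed by restricted union. That setting has no counterpart of the several levels of $L$, which cause our lower bound. For the max-plus algebra, the absence of a finite basis was shown in \cite{aei03}. The general method of exhibiting algebras whose small subalgebras satisfy all the laws is classical, and rests on \cite{bir35}.

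\bigskip

Section 2 gathers the tools we need, and Section 3 states the main result. Section 4 proves the lower bound. Section 5 treats the splitting rule, one technical proof being left to the Appendix. Section 6 discusses the scope of the results.

\section{Preliminaries}

We assume $|L|\geq3$ and put $L_h:=\{-h,\ldots,h\}$. A map is \emph{odd} if it commutes with $x\mapsto-x$. Maps are applied to sequences entry by entry, and a sequence is \emph{nonzero} if one of its entries is. We abbreviate $x\svee y$ by $xy$, and put
\begin{equation}\label{eq:circ}
x\circ y:=(xy)x,\qquad m(x,y,z):=(xy)\circ z.
\end{equation}
Then $x\circ y$ is $x$ if $|x|\geq|y|$, and $y$ otherwise. Hence $\circ$ is associative, and $x_1\circ\cdots\circ x_n$ is the first entry of greatest absolute value. On a set $\{-M,M\}$, $m$ is the majority operation. For $M>0$ and $|x|\leq M$, we put $[x]_M:=\sign x\in\{-1,1\}$ if $|x|=M$, and $[x]_M:=0$ otherwise.

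\bigskip

An \emph{algebra} is here a set with one $r$-ary operation; see \cite{bs81} for what follows. A \emph{basis} of an algebra $A$ is a set of identities of $A$ such that any algebra satisfying them satisfies all identities of $A$. Identities pass to products, subalgebras and homomorphic images. An algebra is \emph{subdirectly irreducible} if it has a least congruence different from equality. Every algebra embeds in a product of its subdirectly irreducible quotients.

We denote by $F_n(A)$ the algebra of functions $A^n\to A$ generated by the projections. An algebra $S$ satisfies the identities of $A$ in $n$ variables if and only if every map from the $n$ projections to $S$ extends to a homomorphism $F_n(A)\to S$. If $F_n(A)$ is finite, these identities follow from finitely many of them, namely from the table of $F_n(A)$ \cite{bir35}.

\bigskip

We use two further known results. A \emph{median algebra} is a set with a symmetric ternary operation $m$ such that $m(x,x,y)=x$ and $m(m(x,u,y),u,z)=m(x,u,m(y,u,z))$.
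\begin{itemize}
\item[(\textbf{M})] The homomorphisms from a median algebra to $\{-1,1\}$, endowed with the majority operation, separate its points (see \cite{bh83}).
\end{itemize}
Graphs are finite and simple, and $G\to H$ means that there is a homomorphism from $G$ to $H$. The second result is the sparse incomparability lemma \cite{nz04}.
\begin{itemize}
\item[(\textbf{S})] If $G_0\not\to H$, then for every $g$ there is a graph $G_1$ with no cycle of length at most $g$, such that $G_1\to G_0$ and $G_1\not\to H$.
\end{itemize}

\section{Computation rules as operations}

\begin{defn}
Let $r\geq2$. An operation $R:L^r\to L$ is \emph{admissible} if the following holds for every $X=(x_1,\ldots,x_r)$, where $M:=\max_a|x_a|$.
\begin{itemize}
\item[(\textbf{A1})] If all entries of absolute value $M$ are equal, $R(X)$ is their common value.
\item[(\textbf{A2})] Otherwise, $R(X)$ is $0$ or an entry of absolute value less than $M$.
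\item[(\textbf{A3})] $R(\varphi(X))=\varphi(R(X))$ for every odd strictly increasing map $\varphi$ from $\{0,\pm x_1,\ldots,\pm x_r\}$ to $L$.
\end{itemize}
The \emph{splitting operation} $s$ is the one which always returns $0$ in case (\textbf{A2}).
\end{defn}

Every rule of $[\langle\cdot\rangle^+_-,\langle\cdot\rangle_=]$ satisfies (\textbf{A1}) and (\textbf{A2}), since it deletes no more than the splitting rule and no less than the weak rule. We call a rule \emph{ordinally invariant} if it satisfies (\textbf{A3}) for all $r$. This holds for both ends of the interval, and for all well-formed rules of \cite{cg13}, since these read only the multiplicities of the two signs at the successive absolute values. We do not require $R$ to be odd, isotone or symmetric in its arguments. As in \cite{gra04}, a sequence is \emph{cancelling} if its value is $0$.

\begin{lem}\label{lem:basic}
Let $R$ be admissible.
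\begin{itemize}
\item[(i)] $xy=R(x,y,\ldots,y)$.
\item[(ii)] If $|L|\geq2h+1$, then $R$ induces an operation on $L_h$ for which every odd strictly increasing map $L_h\to L$ is an embedding. On $L_1$ this operation is $s$, which is odd and isotone.
\item[(iii)] $[\cdot]_M$ is a homomorphism from $([-M,M],R)$ to $(L_1,s)$.
\item[(iv)] $F_n(L,R)$ is finite for every $n$.
\end{itemize}
\end{lem}
\begin{proof}
Items (i) to (iii) are read from the definition. A function $f\in F_n(L,R)$ inherits (\textbf{A3}), and $f(\gamma)$ is always $0$ or an entry of $\gamma$. Up to odd strictly increasing maps there are finitely many $\gamma\in L^n$, whence (iv).
\end{proof}

In an arbitrary algebra, we define $xy$ by (i), and then $\circ$ and $m$ by (\ref{eq:circ}). Iterated $\circ$-products are bracketed from the left. We can now state our main result.

\begin{thm}\label{th:main}
Let $R:L^r\to L$ be admissible.
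\begin{itemize}
\item[(i)] If $R\neq s$, then for every $k$ there is a finite algebra which satisfies all identities of $(L,R)$ in $k$ variables, but not all identities of $(L,R)$. Hence $(L,R)$ has no finite basis.
\item[(ii)] $(L,s)$ has a finite basis. It can be chosen in $2r+1$ variables if $L$ is infinite, and in $\max(2r+1,hr+1)$ variables if $|L|=2h+1$.
\end{itemize}
\end{thm}

The weak rule gives the value $1$ to $(2,-2,1,\ldots,1)$, while it agrees with $s$ if $r=2$ or $|L|=3$. So the theorem has the following consequence.

\begin{cor}
An ordinally invariant rule of $[\langle\cdot\rangle^+_-,\langle\cdot\rangle_=]$ has a finite basis for every $r\geq2$ if and only if it has the same values as the splitting rule on all finite sequences. The weak rule on $r$ arguments has a finite basis if and only if $r=2$ or $|L|=3$.
\end{cor}

\section{Rules without a finite basis}

In this section $R$ is admissible, $h\geq1$, and $|L|\geq2h+3$.

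\subsection{The algebra associated to a graph}

For a graph $G$ with vertex set $V\neq\emptyset$, we put
\[
B:=\{x\in L_1^V\mid x_u+x_v\leq0\text{ for every edge }uv\}.
\]
Since $s$ is odd and isotone on $L_1$, it preserves every inequality $x_u\leq-x_v$. So $B$ is a subalgebra of $(L_1,s)^V$. For an independent set $I$, it contains the vector $t_I$ equal to $1$ on $I$ and to $-1$ elsewhere.

We now replace the zero vector by a copy of $L_h$. Let $S(G,h)$ be the disjoint union of $B\setminus\{0\}$ and $L_h$. Let $\pi:S(G,h)\to B$ send $L_h$ to the zero vector and fix the other elements. The operation of $S(G,h)$ is $R$ on sequences contained in $L_h$. On any other sequence $X$ it is $s(\pi(X))$, the zero vector being read as $0\in L_h$. Then $\pi$ is a homomorphism, and applying it gives
\[
xc=c\circ x=x,\qquad t_I\circ y=t_I
\]
for all $x\in B\setminus\{0\}$, $c\in L_h$ and $y\in S(G,h)$.

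\begin{lem}\label{lem:rigid}
Let $B'$ be a subalgebra of $B$ containing $0$, and $v$ a vertex. Suppose that in every nonzero cancelling sequence of $B'$, all $r$ entries are nonzero at $v$. Then $\pi^{-1}(B')$ satisfies all identities of $(L,R)$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:basic}, the set
\[
T:=\{(x,u)\in B'\times L_{h+1}\mid[u]_{h+1}=x_v\}
\]
is a subalgebra of the product, and satisfies all identities of $(L,R)$. Map $T$ onto $\pi^{-1}(B')$ by sending $(x,u)$ to $x$ if $x\neq0$, and to $u$ if $x=0$. We check that this map respects the operation on a sequence $(X,U)$. This is clear if $X=0$ or $s(X)\neq0$. In the remaining case, all entries of $U$ are $\pm(h+1)$ and both signs occur. Then $R(U)=0$ by (\textbf{A2}), as required.
\end{proof}

We say that $G$ has \emph{property $P_k$} if for any $k$ vectors of $B$ there are vertices $v_1,\ldots,v_r$, not necessarily distinct, such that each of these vectors satisfies
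\begin{equation}\label{eq:clique}
x_{v_a}+x_{v_b}\leq0\quad\text{for all }a\neq b.
\end{equation}
In other words, $k$ vectors cannot certify that $G$ has no clique of size $r$.

\begin{prop}\label{prop:local}
If $G$ is connected and has property $P_k$, then $S(G,h)$ satisfies all identities of $(L,R)$ in $k$ variables.
\end{prop}
\begin{proof}
Take $k$ elements, and choose $v_1,\ldots,v_r$ for their images under $\pi$. Let $B'$ be the subalgebra of $B$ defined by (\ref{eq:clique}), and $X$ a nonzero cancelling sequence of $B'$. At each vertex, the entries of $X$ either all vanish or take both signs. An entry equal to $1$ at a vertex equals $-1$ at its neighbours. By connectedness, both signs occur at every vertex.

So for each $a$, some entry equals $1$ at $v_a$, and therefore $-1$ at all $v_b$ with $b\neq a$. These are $r$ distinct entries, all nonzero at $v_1$. Lemma \ref{lem:rigid} applies.
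\end{proof}

\subsection{The case of the weak rule on three arguments}

We first treat the simplest case, where the missing laws can be written down. Let $W$ be the weak rule on three arguments, let $q\geq2$, and put $p:=3q-1$. With variables $z$ and $x_j$ ($j\in\mathbb Z_p$), we define
\begin{align*}
u_j&:=z\circ x_j\circ x_0\circ x_1\circ\cdots\circ x_{p-1},\\
e_j&:=W\big((u_ju_{j+3})z,\;u_{j+1},\;u_{j+2}\big),\qquad e:=e_0\circ\cdots\circ e_{p-1}.
\end{align*}

\begin{prop}
Let $|L|\geq5$. The identity $e\circ z=e$, which has $p+1$ variables, holds in $(L,W)$. It does not follow from the identities of $(L,W)$ in fewer than $p/2$ variables.
\end{prop}
\begin{proof}
The identity says that $|e_j|\geq|z|$ for some $j$. All $u_j$ have the same absolute value $M\geq|z|$. If they are all equal, then $e_j=u_j$ (when $M=|z|$, they all equal $z$). Otherwise $M>|z|$, and since $3$ generates $\mathbb Z_p$, we have $u_j=-u_{j+3}$ for some $j$. Then $e_j=W(z,\pm M,\pm M)$ is $z$ or $\pm M$. So the identity holds.

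Let $G$ be the Andr\'asfai graph \cite{and64} on $\mathbb Z_p$, where $v$ and $v'$ are adjacent when $v'-v\in\{q,\ldots,2q-1\}$. It is connected since $3q=1$ in $\mathbb Z_p$. In $S(G,1)$, take $z:=1\in L_1$ and $x_j:=t_{I_j}$, where $I_j:=\{jq,\ldots,jq+q-1\}$. Then $u_j=t_{I_j}$. The set $I_{j+3}$ is $I_j$ shifted by one, so $I_j\cap I_{j+3}$, $I_{j+1}$ and $I_{j+2}$ partition $\mathbb Z_p$. Hence the three arguments of $e_j$ take both signs at each vertex, and $e_j=0$. We get $e=0$ and $e\circ z=1$.

It remains to check $P_k$ for $2k<p$. Given $x\in B$, at most one vertex $v$ satisfies $x_v=1$ and $x_{v+q-1}\geq0$. Indeed, two such vertices are not adjacent, so they are $v$ and $v+d$ with $1\leq d\leq q-1$. But then $v+d+q-1$ is adjacent to $v$, and $x$ equals $-1$ there. By symmetry, at most one $v$ satisfies $x_v\geq0$ and $x_{v+q-1}=1$. So for any $k$ vectors, some $v$ satisfies $x_v+x_{v+q-1}\leq0$ for all of them. The vertex $v+2q-1$ is adjacent to both $v$ and $v+q-1$, which gives (\ref{eq:clique}).
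\end{proof}

\subsection{The general case}

In general we know only one sequence on which $R$ differs from $s$. We therefore need graphs in which any pattern of signs can be produced at any vertex. Call $G$ \emph{flexible} if, for each vertex $v$, some proper colouring of $G$ with $r$ colours is constant on the neighbours of $v$. Colour classes may be empty.

\begin{lem}\label{lem:graph}
For all $r\geq3$ and $k\geq1$, there is a connected flexible graph with property $P_k$ and with no cycle of length $4$.
\end{lem}
\begin{proof}
Let $H$ be the disjoint union of all graphs on the vertex set $L_1^k$ which have no clique of size $r$, and let $n$ be its number of vertices. Choose $N$ such that
\[
r^2\Big(1-\frac1{r-1}\Big)^{N/n}<1.
\]
Let $G_0$ have vertex set $\mathbb Z_r^N\times\{1,\ldots,N\}$, where $(\tau,j)$ and $(\tau',j')$ are adjacent when
\[
\tau_l\neq\tau'_l\text{ for all }l,\qquad\tau'_j=\tau_j+1,\qquad\tau_{j'}=\tau'_{j'}+1.
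\]
The colouring $(\tau',j')\mapsto\tau'_j$ is proper, and is constant on the neighbours of $(\tau,j)$. So $G_0$ is flexible.

Suppose that $f:G_0\to H$ is a homomorphism. For each $\tau$, choose a set $J(\tau)$ of at least $N/n$ indices $j$ on which $f(\tau,j)$ is constant, and call this constant $f(\tau)$. Draw $\tau^1,\ldots,\tau^r$ by letting $(\tau^1_l,\ldots,\tau^r_l)$ be a uniform permutation of $\mathbb Z_r$, independently for each $l$. For $a\neq b$ and conditionally on $\tau^a$, the events $\tau^b_j=\tau^a_j+1$ are independent, with probability $1/(r-1)$ each. By the choice of $N$, there is an outcome where, for every ordered pair $a\neq b$, this event occurs for some $j_{ab}\in J(\tau^a)$. Then $(\tau^a,j_{ab})$ and $(\tau^b,j_{ba})$ are adjacent, so $f(\tau^1),\ldots,f(\tau^r)$ form a clique of $H$. This is impossible, hence $G_0\not\to H$.

Apply (\textbf{S}) with $g=4$, and let $G$ be a component of $G_1$ such that $G\not\to H$. Pulling back colourings along $G\to G_0$ shows that $G$ is flexible. Lastly, take $k$ vectors of $B$, and let $f(v)\in L_1^k$ list their values at $v$. If $f(u)=f(v)$ for some edge $uv$, then (\ref{eq:clique}) holds with $v_1=\cdots=v_r=v$. Otherwise the images of the edges form a graph on $L_1^k$, which has a clique of size $r$ since $G\not\to H$. Any preimages $v_1,\ldots,v_r$ of its vertices satisfy (\ref{eq:clique}).
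\end{proof}

\begin{prop}\label{prop:global}
Suppose that some $\sigma\in L_{h+1}^r$ contains both $h+1$ and $-(h+1)$, and satisfies $R(\sigma)\neq0$. If $G$ is flexible and has no cycle of length $4$, then some identity of $(L,R)$ fails in $S(G,h)$.
\end{prop}
\begin{proof}
Suppose not. With $n:=|S(G,h)|$, there is then a homomorphism $\psi$ from the finite algebra $F:=F_n(L,R)$ onto $S(G,h)$.

\emph{Step 1: choice of a point of $L^n$.} Let $z$ be the $\circ$-product of all elements of $\psi^{-1}(0)$, so that $\psi(z)=0$. Choose a preimage $c_j$ of each $j\in L_h\setminus\{0\}$. Since $\psi(z\circ c_1)=1$, we have $z\circ c_1\neq z$, so $|c_1(\gamma)|>|z(\gamma)|$ for some $\gamma\in L^n$. We write $y^*:=y(\gamma)$ for $y\in F$, and $M_j:=|c_j^*|$ for $1\leq j\leq h$. By the definition of $z$,
\begin{equation}\label{eq:small}
\psi(y)=0\quad\text{implies}\quad|y^*|<M_1.
\end{equation}
As $\psi(c_jc_{-j})=0$, the values $c_j^*$ and $c_{-j}^*$ are opposite as soon as one of them has absolute value at least $M_1$.

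Assume $M_j\geq M_1$ and $j<h$. The element $(c_j\circ c_{j+1})(c_j\circ c_{-j-1})$ has image $0$, so its value at $\gamma$ is not $c_j^*$. Hence one of $c_{j+1}^*,c_{-j-1}^*$ has absolute value greater than $M_j$. By induction, $0<M_1<\cdots<M_h$ and $\{c_j^*,c_{-j}^*\}=\{M_j,-M_j\}$ for all $j$.

Let $M:=\max_{y\in F}|y^*|$. Take the classes $I_1,\ldots,I_r$ of a proper colouring, and preimages $y_a$ of $t_{I_a}$. The sequence $(t_{I_a})$ is cancelling, so $R(c_h\circ y_1,\ldots,c_h\circ y_r)$ has image $0$. Its value at $\gamma$ is therefore not $c_h^*$, which shows that $M>M_h$. We obtain an odd strictly increasing map $\varphi:L_{h+1}\to L$, with $\varphi(j):=M_j$ for $1\leq j\leq h$ and $\varphi(h+1):=M$.

\emph{Step 2: the point determines a vertex.} For $\delta=\pm1$, let $\mathcal I_\delta$ be the family of independent sets $I$ such that $t_I$ has a preimage $y$ with $y^*=\delta M$. These families have three properties.
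\begin{itemize}
\item[(a)] Every independent set lies in one of them. Indeed, a preimage $y$ of $t_I$ may be replaced by $y\circ w$, where $|w^*|=M$.
\item[(b)] Neither contains all classes of a proper colouring, by (\ref{eq:small}).
\item[(c)] If $I,I'\in\mathcal I_\delta$ and $J$ is independent, then the set of vertices lying in at least two of $I,I',J$ belongs to $\mathcal I_\delta$. To see this, apply $m$ to the preimages.
\end{itemize}
Suppose $\emptyset\in\mathcal I_\delta$. By (c), $\mathcal I_\delta$ is closed under taking subsets, and under unions which are independent. It thus consists of all independent sets avoiding a certain set $V_\delta$ of vertices, and $V_\delta\neq\emptyset$ by (b).

If $\emptyset\notin\mathcal I_{-\delta}$, then $V_\delta$ is a singleton. Otherwise $\mathcal I_{-\delta}$ would contain two singletons by (a), and so would contain $\emptyset$ by (c). If $\emptyset$ lies in both families, then by (a) every vertex of $V_1$ is adjacent to every vertex of $V_{-1}$. As $G$ has no cycle of length $4$, one of these two sets is a singleton. In all cases there are a sign $\delta$ and a vertex $v$ such that independent sets avoiding $v$ lie in $\mathcal I_\delta$, and those containing $v$ lie in $\mathcal I_{-\delta}$.

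\emph{Step 3: producing $\sigma$.} Let $a_0$ satisfy $\sigma_{a_0}=\delta(h+1)$. Take a proper colouring giving colour $a_0$ to all neighbours of $v$, and let $I_a$ be the class of colour $a$ with $v$ removed. Choose a preimage $p_a$ of $t_{I_a}$ with $p_a^*=\delta M$. For $a\neq a_0$ the set $I_a\cup\{v\}$ is independent, and we choose a preimage $q_a$ of $t_{I_a\cup\{v\}}$ with $q_a^*=-\delta M$. Put
\[
y_a:=\begin{cases}
p_a,&\text{if }\sigma_a=\delta(h+1),\\
q_a,&\text{if }\sigma_a=-\delta(h+1),\\
p_aq_a,&\text{if }\sigma_a=0,\\
(p_aq_a)c_j,&\text{otherwise, where $j$ is chosen so that }c_j^*=\varphi(\sigma_a).
\end{cases}
\]
Outside $v$, the vector $\pi\psi(y_a)$ coincides with $t_{I_a}$. At $v$, both signs occur among these $r$ vectors, since the first two cases both occur. So $y:=R(y_1,\ldots,y_r)$ has image $0$. On the other hand $y_a^*=\varphi(\sigma_a)$ for all $a$, so $y^*=\varphi(R(\sigma))$ has absolute value at least $M_1$. This contradicts (\ref{eq:small}).
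\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
Take a sequence on which $R$ differs from $s$. Its greatest absolute value occurs with both signs, and $R$ returns a smaller nonzero entry. So $r\geq3$, and the sequence has $h+1\geq2$ distinct nonzero absolute values. By (\textbf{A3}) it yields a sequence $\sigma$ as in Proposition \ref{prop:global}. With $G$ given by Lemma \ref{lem:graph}, Propositions \ref{prop:local} and \ref{prop:global} show that $S(G,h)$ is the required algebra.
\end{proof}

\section{The case of the splitting rule}

Let $k$ be the number of variables stated in Theorem \ref{th:main} (ii). Let $(S,s)$ be a subdirectly irreducible algebra satisfying all identities of $(L,s)$ in $k$ variables. By Section 2 and Lemma \ref{lem:basic} (iv), it suffices to show that $S$ satisfies every identity of $(L,s)$. We do so by recovering in $S$ the levels of a scale.

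\subsection{Decomposition into layers}

We write $y\preceq x$ when $x\circ y=x$, and $x\sim y$ when $x\preceq y\preceq x$. In $L$, $y\preceq x$ means $|y|\leq|x|$. In $S$, the operation $\circ$ is associative and idempotent, and $x\circ y\circ x=x\circ y$. So $\preceq$ is a preorder, and $x\circ y$ is a least upper bound of $x$ and $y$.

\begin{lem}\label{lem:zero}
$S$ has an element $0$ such that $0\circ x=x$ for all $x$. Every congruence in which the class of $0$ is $\{0\}$ is the equality.
\end{lem}
\begin{proof}
Let $\mu$ be the least congruence different from equality, and take $(u,v)\in\mu$ with $u\neq v$. The elements $u,v,uv$ are congruent. If they were all equivalent for $\sim$, the identity $(uv)\circ u=u\circ v$ would give $uv=u$, and likewise $uv=vu=v$. So $\mu$ contains a pair $(a,b)$ with $b\not\preceq a$.

The relation $a\circ x=a\circ y$ is a congruence, because of the identity
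\[
a\circ s(x_1,\ldots,x_r)=a\circ s(a\circ x_1,\ldots,a\circ x_r).
\]
It does not contain $(a,b)$, so it is the equality. As it relates $a\circ x$ to $x$, we may take $0:=a$. Every congruence other than equality contains $(0,b)$, and $b\neq0$.
\end{proof}

\begin{lem}[transfer]\label{lem:transfer}
Let $t_1,\ldots,t_n,p,q$ be expressions, $n\geq1$, such that in $L$,
\[
t_1=\cdots=t_n=0\quad\text{implies}\quad p=q.
\]
Then $e\circ p=e\circ q$ is an identity of $L$, where $e:=t_1\circ\cdots\circ t_n$. If at most $k$ variables occur, the implication holds in $S$.
\end{lem}
\begin{proof}
Fix values of the variables in $L$. The map sending $[-|e|,|e|]$ to $0$ and fixing the other elements is an endomorphism of $(L,s)$. After applying it, all $t_i$ vanish. So $p$ and $q$ have the same image, which means $e\circ p=e\circ q$. In $S$, the hypotheses give $e=0$, hence $p=q$.
\end{proof}

The symbol $0$ may be used in the conclusion, since it can be replaced by $t_1$. For instance, $x0=x$ in $S$.

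For a sequence $X=(x_1,\ldots,x_r)$, we put $w_X:=x_1\circ\cdots\circ x_r$ and $d_a:=x_a\circ w_X$, and define
\[
\kappa_X(y):=s(d_1\circ y,\ldots,d_r\circ y),\qquad\rho_X(y):=s(y\circ d_1,\ldots,y\circ d_r).
\]
When $X$ is cancelling, we call these two maps \emph{truncations}. In $L$ they are given by
\[
\kappa_X(y)=\begin{cases}y,&\text{if }|y|>|w_X|,\\0,&\text{otherwise,}\end{cases}
\qquad
\rho_X(y)=\begin{cases}y,&\text{if }|y|\geq|w_X|,\\0,&\text{otherwise.}\end{cases}
\]
By transfer, truncations of $S$ are idempotent endomorphisms fixing $0$, and $\kappa_X(X)=0$ for every cancelling $X$.

\begin{lem}\label{lem:trunc}
Let $\eta$ be a truncation of $S$.
\begin{itemize}
\item[(i)] If $\eta(s(Y))=0$, then $\eta(Y)=0$ or $s(Y)=0$.
\item[(ii)] $\eta(y)\in\{0,y\}$ for all $y\in S$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $\eta$ be $\kappa_X$ or $\rho_X$. Put $Y':=\eta(Y)$ and $X':=\kappa_{Y'}(X)$. Under the hypotheses $s(X)=0$ and $\eta(s(Y))=0$, both sequences are cancelling.

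Let us first look at these hypotheses in $L$. If $Y'\neq0$, then $|w_{Y'}|\geq|w_X|$, so $X'=0$. Thus one of $\kappa_{X'},\kappa_{Y'}$ is the identity map, and
\begin{equation}\label{eq:prime}
z=\kappa_{X'}(z)\circ\kappa_{Y'}(z)\quad\text{for all }z.
\end{equation}
Moreover, the additional hypothesis $X'=0$ implies $s(Y)=0$. This is clear if $X=0$, since $\eta$ is then the identity map. If $X\neq0$, then $X'=0$ forces $Y'\neq0$. So $\eta$ fixes the entries of $Y$ of greatest absolute value, and $s(Y)=s(Y')=0$.

These two implications have $2r+1$ and $2r$ variables, so they hold in $S$. By (\ref{eq:prime}), the kernels of $\kappa_{X'}$ and $\kappa_{Y'}$ intersect in the equality. As $S$ is subdirectly irreducible, one of these maps is injective. Hence $Y'=0$ or $X'=0$, and in the latter case $s(Y)=0$.

(ii) Write $y\approx y'$ if $y=y'$ or $\eta(y)=\eta(y')\neq0$. Let $Y$ and $Z$ be equivalent entry by entry, so that $\eta(Y)=\eta(Z)$. If $\eta(s(Y))\neq0$, then $s(Y)\approx s(Z)$. Otherwise, by (i), either $\eta(Y)=0$ and then $Y=Z$, or $s(Y)=s(Z)=0$. So $\approx$ is a congruence, and it is the equality by Lemma \ref{lem:zero}. Since $\eta(y)\approx y$ whenever $\eta(y)\neq0$, the result follows.
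\end{proof}

We call \emph{cut} the subalgebra $\eta^{-1}(0)$ associated to a truncation $\eta$. Cuts form a chain. Indeed, if a cut contains $y$ but not $y'$, then $\eta(yy')=y'\neq0$, so $yy'=y'$. Another cut containing $y'$ but not $y$ would give $yy'=y$.

A \emph{layer} is a class of nonzero elements belonging to the same cuts. Layers are linearly ordered, $\Lambda$ being below $\Lambda'$ when some cut contains $\Lambda$ but not $\Lambda'$. We put $\Lambda^0:=\Lambda\cup\{0\}$.

\begin{lem}\label{lem:layer}
Let $Y$ be a nonzero sequence of $S$, and $\Lambda$ the highest layer it meets. Let $Y_\Lambda$ be obtained by replacing the entries outside $\Lambda$ by $0$. Then $s(Y)=s(Y_\Lambda)\in\Lambda^0$.
\end{lem}
\begin{proof}
If $Y\neq Y_\Lambda$, some truncation $\eta$ satisfies $\eta(Y)=Y_\Lambda$, since cuts form a chain. By Lemma \ref{lem:trunc}, $s(Y_\Lambda)=\eta(s(Y))$ is $s(Y)$ or $0$, and in the latter case $s(Y)=0$ too.

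Suppose now $s(Y)\neq0$. A cut containing $\Lambda$ contains $s(Y_\Lambda)$. A cut not containing $\Lambda$ does not contain $s(Y)$, by Lemma \ref{lem:trunc} (i). So $s(Y)\in\Lambda$.
\end{proof}

In particular, $\Lambda^0$ is a subalgebra. The next lemma shows that it consists of sign vectors.

\begin{lem}\label{lem:signs}
For each layer $\Lambda$, there is a family of homomorphisms $\chi:\Lambda^0\to L_1$, with $\chi(0)=0$, which separates the points of $\Lambda^0$. It can be chosen so that $\chi(Y)\neq0$ for every $\chi$ in the family and every nonzero cancelling sequence $Y$ of $\Lambda^0$.
\end{lem}

The proof is given in the Appendix.

\subsection{The finite basis}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
Suppose that an identity $p=q$ of $L$ fails in $S$ at $\mathbf y=(y_1,\ldots,y_n)$. By Lemma \ref{lem:layer}, the layers of the nonzero $y_i$ form with $0$ a subalgebra $S'$. Let $\Lambda_1$ be the highest layer containing $p(\mathbf y)$ or $q(\mathbf y)$. Let $\Lambda_2<\cdots<\Lambda_t$ be the layers $\Lambda$ of $S'$ above $\Lambda_1$ such that $\Lambda^0$ has a nonzero cancelling sequence.

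We claim that $L_t$ embeds in $L$. Otherwise $|L|=2h+1$ with $t>h$. Take $b\in\Lambda_1$, and a nonzero cancelling sequence $X_j$ of $\Lambda_j^0$ for $2\leq j\leq h+1$. The corresponding elements $w_{X_j}$ and $d_a$ lie in $\Lambda_j$. For $y$ in a lower layer, Lemma \ref{lem:layer} gives $y\circ d_a=d_a$, so $\rho_{X_j}(y)=\rho_{X_j}(0)=0$. Thus
\[
s(X_j)=0,\qquad\rho_{X_2}(b)=0,\qquad\rho_{X_{j+1}}(w_{X_j})=0
\]
for all relevant $j$. In $L$ these equations imply $b=0$, since otherwise $0<|b|<|w_{X_2}|<\cdots<|w_{X_{h+1}}|$. They have $hr+1$ variables, so $b=0$ in $S$ by transfer. This contradiction proves the claim.

Choose $\chi_j$ in the family given by Lemma \ref{lem:signs} for $\Lambda_j$. We extend $\chi_1$ by $0$ to the lower layers, and choose it so that it separates $p(\mathbf y)$ from $q(\mathbf y)$. For nonzero $y\in S'$, let $\ell(y)$ be the number of $j$ such that $\Lambda_j$ is equal to or below the layer of $y$, and let $\ell(0):=0$. Put
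\[
T:=\{(y,u)\in S'\times L_t\mid|u|\leq\ell(y),\text{ and }[u]_j=\chi_j(y)\text{ if }y\in\Lambda_j\}.
\]

We show that $T$ is a subalgebra. Let $(Y,U)$ be a sequence of $T$, and $j$ the greatest value of $\ell$ on $Y$. If $j=0$, then $s(U)=0$ and $\ell(s(Y))=0$, as required. Assume $j\geq1$, and let $\Lambda$ be the highest layer meeting $Y$. Note that $|s(U)|\leq j$.
\begin{itemize}
\item If $\Lambda\neq\Lambda_j$, then $Y_\Lambda$ is not cancelling. So $s(Y)\in\Lambda$, and there is nothing more to check.
\item If $\Lambda=\Lambda_j$, then $[U]_j=\chi_j(Y_\Lambda)$, so $[s(U)]_j=\chi_j(s(Y))$. This suffices when $s(Y)\neq0$. When $s(Y)=0$, the sequence $\chi_j(Y_\Lambda)$ is cancelling, and it is nonzero by Lemma \ref{lem:signs}. So $U$ contains $j$ and $-j$, and $s(U)=0$.
\end{itemize}

Choose $\mathbf u=(u_1,\ldots,u_n)$ with $(y_i,u_i)\in T$ for all $i$. The pairs $(p(\mathbf y),p(\mathbf u))$ and $(q(\mathbf y),q(\mathbf u))$ lie in $T$, and $p=q$ holds in $L_t$. Therefore
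\[
\chi_1(p(\mathbf y))=p(\mathbf u)=q(\mathbf u)=\chi_1(q(\mathbf y)),
\]
which contradicts the choice of $\chi_1$.
\end{proof}

\subsection{The symmetric maximum}

For $r=2$ and an infinite scale, the least number of variables can be found exactly.

\begin{prop}
If $L$ is infinite, $(L,\svee)$ has a finite basis in four variables. If $|L|\geq5$, it has no basis in three variables.
\end{prop}
\begin{proof}
Consider in $L$ the implication in four variables
\begin{multline}\label{eq:four}
a(cb)=b(ca)=(ab)c=\kappa_{(ab,c)}(a)=0\\
\text{implies}\quad z=\kappa_{(a,cb)}(z)\circ\kappa_{(b,ca)}(z).
\end{multline}
Its hypotheses give $c=-(ab)$ and $|a|\leq|ab|$. If $ab=0$, then $a=0$. If $ab=a$, then $b=b(ca)=0$, and similarly $ab=b$ gives $a=0$. So one of the two truncations in the conclusion is the identity map, and (\ref{eq:four}) is true.

For $r=2$ and $L$ infinite, the only step in the proof of Theorem \ref{th:main} (ii) which uses five variables is the transfer of (\ref{eq:prime}). Write there $X'=(a,a')$, $Y'=(b,b')$ and $c:=a'b'$. In $L$, one of the two pairs is zero. Hence $a'=cb$, $b'=ca$, and the hypotheses of (\ref{eq:four}) hold. These facts involve only the four entries of $X$ and $Y$, so they transfer to $S$. Transferring (\ref{eq:four}) then gives (\ref{eq:prime}). So $k=4$ suffices.

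For the lower bound, let $G$ consist of two isolated vertices, so that $B=L_1^2$. In $S(G,1)$, take $a=(1,0)$, $b=(0,1)$, $c=(-1,-1)$ and $z=1\in L_1$. The hypotheses of (\ref{eq:four}) hold, and the right side of its conclusion is $0$. Since $0\circ x=x$ in this algebra, the identity associated to (\ref{eq:four}) by Lemma \ref{lem:transfer} fails.

Now take any three elements of $S(G,1)$. If none of them lies in $L_1\setminus\{0\}$, they lie in a copy of $B$. Otherwise their images under $\pi$ are $0,x,y$, and generate $B'=\{0,x,y,xy,x\circ y,y\circ x\}$. Indeed, on $L_1$, an expression involving both of two variables is determined by its value at $(1,-1)$. The four vectors $\pm(1,0),\pm(0,1)$ generate all nine elements of $B$, so they are not all in $B'$. Hence Lemma \ref{lem:rigid} applies to $B'$ and one of the two vertices. In both cases, the three elements lie in a subalgebra satisfying all identities of $L$.
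\end{proof}

\section{Scope of the results and perspectives}

The weak rule is recommended in \cite{gra04} because it discriminates between alternatives better than the splitting rule. Theorem \ref{th:main} shows a cost of this gain. Among ordinally invariant rules of the interval, any gain in discrimination on sequences of length $r$ removes the possibility of a finite complete list of laws for that length.

Our lower bound concerns the additive laws, that is, identities in $R$ alone. It does not extend to finite scales endowed also with the symmetric minimum $x\swedge y$ of \cite{gra04}, whose absolute value is $|x|\wedge|y|$ and whose sign is the product of the signs. Indeed $|x|=x\swedge x$, and if we put $x\sqcap y:=(x\swedge|y|)\svee(|x|\swedge y)$, then $((x\sqcap y)\svee(y\sqcap z))\svee(x\sqcap z)$ is a majority operation on the whole of $L$. By Baker's theorem \cite{bak77}, a finite algebra with finitely many operations, in which a majority operation can be expressed, has a finite basis.

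We have not treated rules outside the interval, such as the strong, optimistic and pessimistic rules of \cite{gra04}. For them, an entry of greatest absolute value may survive in presence of its opposite, so (\textbf{A2}) fails. It would be interesting to extend the classification to all well-formed rules of \cite{cg13}.

\appendix

\section{Proof of Lemma \ref{lem:signs}}

Suppose first that $\Lambda^0$ has no nonzero cancelling sequence. By Lemma \ref{lem:layer}, the equivalence which identifies all points of $\Lambda$, and no others, is a congruence of $S$. By Lemma \ref{lem:zero}, $\Lambda$ is a single point. The map sending this point to $1$ and $0$ to $0$ is as required.

\medskip

Now let $X$ be a nonzero cancelling sequence of $\Lambda^0$, and $w:=w_X$. We have $w\in\Lambda^0$, and $w\neq0$ since $x_a\preceq w$ for all $a$. By transfer, $\kappa_X(w)=0$ and $\rho_X(w)=w$. By the definition of layers and Lemma \ref{lem:trunc} (ii), $\kappa_X$ vanishes on $\Lambda^0$, while $\rho_X$ fixes each of its points. By transfer again, $\kappa_X(y)=0$ implies $y\preceq w$. Hence
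\begin{equation}\label{eq:top}
y\preceq w\quad\text{and}\quad y=s(y\circ d_1,\ldots,y\circ d_r),\qquad\text{for all }y\in\Lambda^0.
\end{equation}
Let $D:=\{d\in\Lambda\mid d\sim w\}$. It contains $y\circ d$ for all $y\in\Lambda^0$ and $d\in D$, and in particular all $d_a$. It also contains $w_Y$ for every nonzero cancelling sequence $Y$ of $\Lambda^0$, since (\ref{eq:top}) applies to $Y$ as well as to $X$.

The set $D$ is a median algebra under $m$. To see this, take one of the axioms, and replace each variable $x$ by $x\circ\omega$, where $\omega$ is the $\circ$-product of all its variables. We get an identity of $L$ in at most four variables, and in $D$ we have $x\circ\omega=x$.

Let $\chi:D\to\{-1,1\}$ be a nonconstant homomorphism for $m$. Fix $d^+,d^-\in D$ with $\chi(d^\pm)=\pm1$, and extend $\chi$ to $\Lambda^0$ by
\[
\chi(y):=\tfrac12\big(\chi(y\circ d^+)+\chi(y\circ d^-)\big).
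\]
This agrees with the given map on $D$, and $\chi(0)=0$. Our family consists of all these maps.

\medskip

\emph{Each $\chi$ is a homomorphism for $s$.} Take $y_1,\ldots,y_r\in\Lambda^0$. Let $F:=F_{r+2}(L,s)$, with projections $\xi_1,\ldots,\xi_r,\xi^+,\xi^-$, and let $\omega$ be their $\circ$-product. As $r+2\leq k$, there is a homomorphism $\psi:F\to\Lambda^0$ with $\psi(\xi_a)=y_a$ and $\psi(\xi^\pm)=d^\pm$. The finite set $E:=\{f\circ\omega\mid f\in F\}$ is closed under $m$, and $\psi(E)\subseteq D$. At any $\gamma\in L^{r+2}$, all functions of $E$ have absolute value $\max_i|\gamma_i|$. Also $\psi(\xi^\pm\circ\omega)=d^\pm$, so $\chi\psi$ is not constant on $E$.

We show that on $E$, the map $\chi\psi$ is the sign at some point. (This is a case of J\'onsson's lemma \cite{bs81}, which we check directly.) Choose $f^+,f^-\in E$ with $\chi\psi(f^\pm)=\pm1$, so that the set $\Delta$ of points where they differ is minimal for inclusion. For $f\in E$, the function $f':=m(f^+,f^-,f)$ agrees with $f$ on $\Delta$ and with $f^\pm$ elsewhere, and $\chi\psi(f')=\chi\psi(f)$. By minimality, $f'=f^+$ if this value is $1$, and $f'=f^-$ otherwise. Since the functions of $F$ are odd, some $\gamma\in\Delta$ has $f^+(\gamma)>0$. Then $\chi\psi(f)=\sign f(\gamma)$ for all $f\in E$.

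Put $M:=\max_i|\gamma_i|$, so that $(\xi^\pm\circ\omega)(\gamma)=\pm M$. For every $f\in F$ we obtain
\[
\chi\psi(f)=\tfrac12\big(\sign(f(\gamma)\circ M)+\sign(f(\gamma)\circ(-M))\big)=[f(\gamma)]_M.
\]
By Lemma \ref{lem:basic} (iii), $\chi\psi$ is a homomorphism from $F$ to $L_1$. Taking $f=s(\xi_1,\ldots,\xi_r)$ gives $\chi(s(y_1,\ldots,y_r))=s(\chi(y_1),\ldots,\chi(y_r))$.

\medskip

\emph{The two remaining properties.} Suppose $\chi(y)=\chi(y')$ for all $\chi$ in the family. Then $\chi(y\circ d_a)=\chi(y'\circ d_a)$ for all $\chi$ and all $a$. By (\textbf{M}), $y\circ d_a=y'\circ d_a$, and (\ref{eq:top}) gives $y=y'$. Lastly, if $Y$ is a nonzero cancelling sequence of $\Lambda^0$, then $w_Y\in D$. So $\chi(w_Y)\neq0$, and therefore $\chi(Y)\neq0$. \qed

\end{document}
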